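# A Short Proof of Value Preservation for State-Action Abstractions

Claude

*Autonomous unpublished manuscript*

Abel et al. (2020) bound the value loss of four classes of $\phi$-relative options. This note derives all four bounds, with the original hypotheses and constants, from one elementary lemma (Section A). The argument needs no induction over option executions and no theorem about MDP homomorphisms, and it never solves an abstract MDP. A small variation recovers the sharper bound of Lobel and Parr (2024) (Section A.1). Section B compares the proof with earlier ones and credits its ingredients.

## A Proofs

Fix a finite MDP $(\mathcal S,\mathcal A,R,T,\gamma)$ with rewards in $[0,\mathrm{RMax}]$ and $0\le\gamma<1$. Set $\mathrm{VMax}=\mathrm{RMax}/(1-\gamma)$, and let $\pi^*$ be a stationary optimal policy with value $V^*$. Given a state abstraction $\phi:\mathcal S\to\mathcal S_\phi$, we identify each abstract state $x$ with its nonempty set of ground states. Inequalities between vectors are entrywise.

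**Definition 1** (Options and Value Loss): *A $\phi$-relative option $o$ for $x\in\mathcal S_\phi$ starts anywhere in $x$, follows a stationary and possibly randomized policy $\pi_o$, and stops on leaving $x$. The option for $x$ that follows $\pi^*$ is written $o^*_x$.*

*An option set $\mathcal O_\phi$ contains at least one option for each $x$, and an abstract policy $\mu$ selects one of them, $\mu(x)$. Running $\mu$ amounts to running the stationary ground policy $\mu^\Downarrow(s)=\pi_{\mu(\phi(s))}(s)$, whose value we write as $V^\mu$. The value loss is*

$$L(\phi,\mathcal O_\phi)=\min_\mu\|V^*-V^\mu\|_\infty .$$

We use the option models of Sutton et al. (1999). Let $\mathbb P(s',k\mid s,o)$ be the probability that $o$, started in $s$, stops in $s'$ after exactly $k\ge1$ steps. Let $R_o(s)$ be the expected discounted reward collected while $o$ runs, which may be forever. Put

$$T_o(s'\mid s)=\sum_{k\ge1}\gamma^k\,\mathbb P(s',k\mid s,o),\qquad Q^*(s,o)=R_o(s)+\sum_{s'}T_o(s'\mid s)V^*(s').$$

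Finally, $p_{s,a}(x)=\sum_{s'\in x}T(s'\mid s,a)$ is the distribution of the next abstract state after action $a$ in $s$.

**Definition 2** (The Four Classes (Abel et al., 2020)): *An option set belongs to one of the first three classes if, for each $x$, it contains an option $o$ for $x$ that meets the stated condition for all $s\in x$, $s'\in\mathcal S$ and $k\ge1$.*

- $\mathcal O_{\phi,Q^*_\varepsilon}$: $\;|Q^*(s,o^*_x)-Q^*(s,o)|\le\varepsilon_Q$.
- $\mathcal O_{\phi,M_\varepsilon}$: $\;|R_{o^*_x}(s)-R_o(s)|\le\varepsilon_R$ *and* $|T_{o^*_x}(s'\mid s)-T_o(s'\mid s)|\le\varepsilon_T$.
- $\mathcal O_{\phi,\tau}$: $\;|\mathbb P(s',k\mid s,o^*_x)-\mathbb P(s',k\mid s,o)|\le\tau$.

*It belongs to the fourth class, $\mathcal O_{\phi,H}$, if for every $\mu$, $x$, $s\in x$ and $a\in\mathcal A$,*

$$|R(s,a)-R_\phi(x,\mu(x))|\le\varepsilon_r,\qquad \|p_{s,a}-T_\phi(\cdot\mid x,\mu(x))\|_1\le\varepsilon_p. \tag{1}$$

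*Here $R_\phi(x,o)$ and $T_\phi(\cdot\mid x,o)$ are the averages of $R(s,a)$ and $p_{s,a}$ when $s$ is drawn from a fixed weighting on $x$ and $a\sim\pi_o(s)$.*

In the notation of Abel et al., condition (1) reads $K_r\le\varepsilon_r$ and $K_p\le\varepsilon_p$.

**Definition 3** (Goal-based MDP): *An MDP is goal-based if every action earns $1$ in a goal state and $0$ elsewhere, the episode ends once this reward is earned, and each goal is alone in its abstract state.*

We represent the end of an episode by an absorbing state with reward zero.

The only fact we need about options is their Bellman equation. It has the same shape whether time is counted in options or in steps.

**Remark 1.** *For every $\mu$, we have $V^\mu=r+PV^\mu$ with $P$ nonnegative and of row sums at most $\gamma$, under either of two choices:*

- *Option form:* $r(s)=R_o(s)$ *and* $P(s,s')=T_o(s'\mid s)$, *where* $o=\mu(\phi(s))$.
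- *Step form:* $r(s)=\mathbb E_b\,R(s,b)$ *and* $P(s,s')=\gamma\,\mathbb E_b\,T(s'\mid s,b)$, *where* $b\sim\mu^\Downarrow(s)$.

*Moreover, $V^*(s)=Q^*(s,o^*_{\phi(s)})$.*

*Proof.* Split the return at the first exit from $\phi(s)$, or after the first step, and apply the Markov property. Each row sum is $\mathbb E[\gamma^k]$ for a splitting time $k\ge1$, where $\gamma^\infty=0$. The last claim is the option form for the options $o^*_x$. □

.....

**Lemma 1.** *Take $(r,P)$ in either form. If $U:\mathcal S\to\mathbb R$ satisfies*

$$V^*\le U\le\varepsilon+r+PU, \tag{2}$$

*then $L(\phi,\mathcal O_\phi)\le\|V^*-V^\mu\|_\infty\le\varepsilon/(1-\gamma)$.*

*Proof.* Let $D=U-V^\mu$, so that $0\le V^*-V^\mu\le D$. Subtracting $V^\mu=r+PV^\mu$ from (2) gives $D\le\varepsilon+PD$. Hence $\max D\le\varepsilon+\gamma\max D$. □

.....

**Theorem 1.** *(Main Result; Abel et al., 2020) For every $\phi$,*

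$$L(\phi,\mathcal O_{\phi,Q^*_\varepsilon})\le\frac{\varepsilon_Q}{1-\gamma},\qquad L(\phi,\mathcal O_{\phi,M_\varepsilon})\le\frac{\varepsilon_R+|\mathcal S|\varepsilon_T\mathrm{RMax}}{(1-\gamma)^2},$$

$$L(\phi,\mathcal O_{\phi,\tau})\le\frac{\tau\gamma|\mathcal S|}{(1-\gamma)^2},\qquad L(\phi,\mathcal O_{\phi,H})\le\frac{2}{1-\gamma}\left(\varepsilon_r+\frac{\gamma\,\mathrm{RMax}}{1-\gamma}\,\frac{\varepsilon_p}{2}\right).$$

*The third bound assumes a goal-based MDP. The others need no such assumption.*

Each bound follows by checking (2). For the first three classes, let $\mu$ select the options supplied by Definition 2, use the option form, and take $U=V^*$. By Remark 1, condition (2) then says exactly that

$$Q^*(s,o^*)-Q^*(s,o)\le\varepsilon\quad\text{for all }s,\qquad\text{where } o^*=o^*_{\phi(s)},\ o=\mu(\phi(s)). \tag{3}$$

*Proof.* $(\mathcal O_{\phi,Q^*_\varepsilon})$

The class definition gives (3) with $\varepsilon=\varepsilon_Q$. □

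.....

*Proof.* $(\mathcal O_{\phi,M_\varepsilon})$

The left side of (3) is

$$R_{o^*}(s)-R_o(s)+\sum_{s'}\big[T_{o^*}(s'\mid s)-T_o(s'\mid s)\big]V^*(s')\;\le\;\varepsilon_R+\varepsilon_T\|V^*\|_1. \tag{4}$$

Since $\|V^*\|_1\le|\mathcal S|\mathrm{VMax}$, the loss is at most

$$\frac{\varepsilon_R+|\mathcal S|\varepsilon_T\mathrm{VMax}}{1-\gamma}\le\frac{\varepsilon_R+|\mathcal S|\varepsilon_T\mathrm{RMax}}{(1-\gamma)^2}.$$

□

.....

*Proof.* $(\mathcal O_{\phi,\tau})$

Goals are alone in their abstract states, so every option earns $1$ when started at a goal and $0$ otherwise. Thus (4) holds with $\varepsilon_R=0$ and $\varepsilon_T=\sum_{k\ge1}\gamma^k\tau=\tau\gamma/(1-\gamma)$.

An episode earns at most $1$, so $\|V^*\|_1\le|\mathcal S|$. (The absorbing state has value zero and need not be counted.) This gives (3) with $\varepsilon=\tau\gamma|\mathcal S|/(1-\gamma)$. □

.....

The fourth class constrains only transitions into whole abstract states, so $U$ should be constant on each of them. We take the smallest such function above $V^*$.

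*Proof.* $(\mathcal O_{\phi,H})$

Fix any $\mu$, use the step form, and put

$$u(x)=\max_{s\in x}V^*(s),\qquad U=u\circ\phi\ \ge\ V^*.$$

Given a ground state $t$, choose $s\in\phi(t)$ with $V^*(s)=U(t)$, and let $a$ be an optimal action at $s$. For any action $b$, condition (1) compares $(s,a)$ and $(t,b)$ with the same reward and the same distribution. Therefore

$$R(s,a)-R(t,b)\le2\varepsilon_r,\qquad\|p_{s,a}-p_{t,b}\|_1\le2\varepsilon_p. \tag{5}$$

The entries of $p_{s,a}-p_{t,b}$ sum to zero, so its positive entries sum to at most $\varepsilon_p$. Using the Bellman equation at $s$ with $V^*\le U$, and then $0\le u\le\mathrm{VMax}$,

$$U(t)\;\le\;R(s,a)+\gamma\,p_{s,a}\cdot u\;\le\;R(t,b)+\gamma\,p_{t,b}\cdot u+2\varepsilon_r+\gamma\varepsilon_p\mathrm{VMax}.$$

Averaging over $b\sim\mu^\Downarrow(t)$ gives (2) with $\varepsilon=2\varepsilon_r+\gamma\varepsilon_p\mathrm{VMax}$. The resulting $\varepsilon/(1-\gamma)$ is the stated bound. □

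This completes the proof of Theorem 1.

.....

### A.1 Sharper Bounds

Lobel and Parr (2024) improve the bound for $\mathcal O_{\phi,M_\varepsilon}$ by tracking the overlap of two state distributions over time. Their bound, and an analogue for $\mathcal O_{\phi,H}$, also follow from a single Bellman step once $U$ is truncated. Theorem 1 does not depend on this subsection.

**Theorem 2.** *With $\eta=(|\mathcal S|-1)\varepsilon_T$,*

$$L(\phi,\mathcal O_{\phi,M_\varepsilon})\le\frac{\varepsilon_R+\eta\,\mathrm{VMax}}{1-\gamma+\eta},\qquad L(\phi,\mathcal O_{\phi,H})\le\frac{2\varepsilon_r+\gamma\varepsilon_p\mathrm{VMax}}{1-\gamma+\gamma\varepsilon_p}.$$

The first expression equals $\mathrm{VMax}-(\mathrm{RMax}-\varepsilon_R)/(1-\gamma+\eta)$, which is how Lobel and Parr state it.

*Proof.* For each class, keep the $\mu$ and $U$ chosen above. Let $m=\max(U-V^\mu)\in[0,\mathrm{VMax}]$ and $W(s)=\max\{U(s)-m,0\}$. The loss is at most $m$. Since $V^\mu\ge0$,

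$$W\le V^\mu,\qquad V^*\le W+m,\qquad 0\le W\le\mathrm{VMax}-m. \tag{6}$$

For $\mathcal O_{\phi,M_\varepsilon}$, let $s$ attain $m$. Subtract the option-form equation for $V^\mu(s)$ from that for $V^*(s)$ and apply (6):

$$m\le\varepsilon_R+\gamma m+\sum_{s'}\big[T_{o^*}(s'\mid s)-T_o(s'\mid s)\big]W(s')\le\varepsilon_R+\gamma m+\eta(\mathrm{VMax}-m).$$

The last step uses that neither option can stop at $s$, so the term $s'=s$ vanishes.

For $\mathcal O_{\phi,H}$, let $t$ attain $m$ and choose $(s,a)$ as in (5), so that $m=V^*(s)-V^\mu(t)$. Here $W$ is constant on abstract states, say $W=\omega\circ\phi$. The one-step Bellman equations, together with (5) and (6), give

$$m\le2\varepsilon_r+\gamma m+\gamma\,\mathbb E_{b\sim\mu^\Downarrow(t)}\big[(p_{s,a}-p_{t,b})\cdot\omega\big]\le2\varepsilon_r+\gamma m+\gamma\varepsilon_p(\mathrm{VMax}-m).$$

Solving each inequality for $m$ proves the claim. □

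.....

## B Relation to Earlier Proofs

Theorem 1 and its definitions are due to Abel et al. (2020), and the result also appears in Chapter 9 of Abel (2020). Their proof has two substantial parts, and the proof above removes both.

**The Induction.** For the first class, Abel et al. introduce policies that run a fixed number of options and then act optimally. They bound the loss of these policies by induction and pass to a limit (Equations 30–58 of their appendix). Lemma 1 replaces all of this. The estimate (4) and the geometric sum for the third class are theirs, except that here the third class reuses (4).

**The Homomorphism Theorem.** For the fourth class, Abel et al. construct an approximate homomorphism and invoke the main theorem of Ravindran and Barto (2004). The usual proof of such a bound introduces the value function of the abstract MDP and bounds its range. It then compares that function with $V^*$, and again with the value of the lifted policy. Taking $U$ to be the maximum of $V^*$ on each abstract state leaves a single one-sided inequality in the ground MDP, handled by the same lemma as the other classes. The formulas for $R_\phi$ and $T_\phi$ are never used.

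**Later Work.** The only different proof of one of these bounds that we know is that of Lobel and Parr (2024, Appendix C), which treats the second class. It adds an absorbing state to normalize the option models, bounds the overlap at every horizon recursively, and sums the resulting series. The first bound of Theorem 2 is their result, and the second has the form of their tight simulation lemma.

**Borrowed Ideas.** Lemma 1 is a one-sided form of the standard Bellman residual estimate from the contraction theory of dynamic programming (Denardo, 1967). The same recursion underlies the usual proof of the simulation lemma of Kearns and Singh (2002). Hauskrecht et al. (1998, Theorem 1) state a related bound for macro-actions that end on leaving a region. Upper bounds on value that are constant over groups of states appear in Givan et al. (2000) and Jothimurugan et al. (2021), where they are computed from interval models. Comparing two ground states directly, as in (5), is the viewpoint of bisimulation metrics (Taylor et al., 2008).

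What this note adds is the choice of $U$ that brings all four classes under one inequality, and the truncation (6) that yields the sharper bounds in one step.
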